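\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,array}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bO}{\mathbf{O}}
\allowdisplaybreaks

\begin{document}
\title{A Short Achievability Proof for Discrete Memoryless Half-Duplex Causal Cognitive Radio Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate region of Chatterjee, Wong and Oyman for the half-duplex causal cognitive radio channel with finite alphabets is shown to be achievable by a short, self-contained argument. One rule selects every codeword, and one union bound serves all three receivers. No bin indices, covering lemma or backward decoding are used. The rate carried by the random listen-transmit schedule is retained in full.
\end{abstract}

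\section{Introduction}

In a causal cognitive radio channel, a secondary source overhears the primary source, and uses what it learns both to relay the primary message and to precode its own. Half-duplex protocols for this channel go back to~\cite{Devroye06}. In~\cite[Theorem III.1]{CWO}, Chatterjee, Wong and Oyman give an achievable region with eighteen inequalities, in which the listen-transmit schedule itself carries information, as in~\cite{Kramer04}. Their proof uses nine codebooks, two Gel'fand-Pinsker (GP) binning steps and backward decoding. The covering arguments are referred to earlier work, and the error analyses of the three decoders are not written out. In~\cite{WuVu}, a related half-duplex scheme avoids block Markov coding by decoding jointly across two phases, but its schedule is fixed and it still uses binning.

General methods for analyzing layered codes are developed in~\cite{RiniGoldsmith,LeeChung}. They combine covering and packing conditions through auxiliary rates. As stressed in~\cite{LeeChung}, a rigorous analysis must also control the dependence between the channel input and the codewords that were not selected. A different approach selects codewords by a race among exponential random variables. It gives short proofs of the GP theorem in~\cite{LiElGamal,LiAnantharam}, and is extended to networks in~\cite{LiuLi}, where the receivers use successive soft decoding.

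In this work, we prove~\cite[Theorem III.1]{CWO} from the law of large numbers and an elementary property of exponential races. Two steps shorten the proof. First, the listening slots of one block are grouped with the next block. Each group then behaves as a single block of a memoryless channel, even though the schedule is random. Second, codewords are selected by races, as in~\cite{LiElGamal,LiAnantharam,LiuLi}, but are decoded simultaneously by a threshold test. A race cannot fail, its winner has exactly the required distribution, and losing only makes a competitor less likely to pass the test.

The message splitting and auxiliary variables are those of~\cite{CWO}. The grouping is a form of sliding-window decoding~\cite{Carleial82}, whose fixed-schedule counterpart appears in~\cite[Remark III.3]{CWO} and~\cite{WuVu}. Indexing error events by sets of layers is also standard~\cite{RiniGoldsmith,LeeChung}. Our contribution is the resulting proof. Section~\ref{sec:region} establishes a region described by a single formula, and Section~\ref{sec:inclusion} deduces the theorem of~\cite{CWO} by the chain rule.

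\section{The Channel Model and Input Distributions}
\label{sec:model}

The half-duplex causal cognitive radio channel (HD-CCRC) has a primary pair $(S_P,D_P)$ and a cognitive pair $(S_C,D_C)$. All alphabets, including those of auxiliary variables, are finite. The inputs are $X_P$, $X_C$ and the state $S\in\{l,t\}$ of $S_C$ (listen or transmit). The outputs at $D_P$, $D_C$ and $S_C$ are $Y_P$, $Y_C$ and $V_C$, with memoryless law $p(y_P,y_C,v_C|x_P,x_C,s)$. In state $l$, $X_C$ is the null symbol $\phi$. In state $t$, $V_C$ is an erasure.

The messages $w_P$ and $w_C$ are independent and uniform. The input sequence of $S_P$ is a function of $w_P$, and $(X_{Ci},S_i)$ is a function of $(w_C,V_C^{i-1})$. Each destination estimates its message from its own output alone. A pair $(R_P,R_C)$ is achievable if it is approached by the rates of codes whose average error probability tends to zero. Thus limits of achievable pairs are achievable, which is the usual convention for regions with non-strict inequalities.

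We abbreviate the auxiliary variables of~\cite{CWO} as
\begin{align*}
(T_0,T_1)&=(T_{P1co},T_{P1pr}), & (A_0,A_1)&=(X_{P1co},X_{P1pr}),\\
(U_0,U_1)&=(U_{Cco},U_{Cpr}), & (Q_0,Q_1)&=(X_{P2co},X_{P2pr}).
\end{align*}
Let $\mathcal P$ be the set of distributions of the form
\begin{align}
&p(s,t_0,t_1)\,p(a_0|t_0,s)\,p(a_1|a_0,t_0,t_1,s)\nonumber\\
&\times p(q_0|t_0,s)\,p(q_1|q_0,t_0,t_1,s)\,p(u_0,u_1|t_0,t_1,s)\nonumber\\
&\times p(x_P|a_0,a_1,q_0,q_1,t_0,t_1,s)\,p(x_C|u_0,u_1,t_0,t_1,s)\nonumber\\
&\times p(y_P,y_C,v_C|x_P,x_C,s)\label{eq:dist}
\end{align}
that obey the half-duplex restrictions
\begin{equation}\label{eq:hd}
\begin{aligned}
&T_0=T_1=Q_0=Q_1=U_0=U_1=X_C=\phi &&\text{if } S=l,\\
&A_0=A_1=\phi &&\text{if } S=t.
\end{aligned}
\end{equation}
The factorization printed in~\cite{CWO} omits $t_1$ from the factors for $u_0$ and $u_1$, although the scheme there bins against $T_1$. The class $\mathcal P$ covers both the printed form and the one with this dependence. The outputs are also written in~\cite{CWO} as conditionally independent. This makes no difference, since each rate bound involves only one receiver.

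Put $\alpha=\Pr[S=l]$ and $\bar\alpha=1-\alpha$, and write
\begin{align*}
I_l(X;Y|W)&=\alpha\, I(X;Y|W,S=l),\\
I_t(X;Y|W)&=\bar\alpha\, I(X;Y|W,S=t).
\end{align*}
A term with coefficient zero is read as zero.

\section{An Achievable Rate Region Without Bin Indices}
\label{sec:region}

We begin with an outline of the scheme. The data are divided into \emph{frames} of six submessages, four from $S_P$ and two from $S_C$. The first two submessages of frame $b$ reach $S_C$ in the listening slots of block $b$. The whole frame is then sent through the schedule and the transmitting slots of block $b+1$.

Fix $p\in\mathcal P$. Primed variables will describe the first part of a frame. Independently of all variables in~\eqref{eq:dist}, draw $(A_0',A_1',V_C',Y_P',Y_C')$ from the law of $(A_0,A_1,V_C,Y_P,Y_C)$ given $S=l$. Then, independently with probability $\bar\alpha$, replace its three outputs by a new symbol $*$. If $\alpha=0$, take $A_0'=A_1'=\phi$ and all three outputs equal to $*$. The replacement is visible in each output and independent of $(A_0',A_1')$, so
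\begin{equation}\label{eq:primed}
I(A_1';Y_P'|A_0')=I_l(A_1;Y_P|A_0).
\end{equation}
The same identity holds for the other outputs and for other choices among $A_0',A_1'$.

Table~\ref{tab:layers} groups the variables into six layers $Z=(Z_1,\dots,Z_6)$. The set $K_j$ lists the layers on which the distribution of layer $j$ depends. Indeed,~\eqref{eq:dist} gives
\begin{equation}\label{eq:chain}
p(z)=\prod_{j=1}^6p(z_j|z_{K_j}).
\end{equation}
The set $\Gamma_j$ lists the layers that index the codebook of layer $j$. Note that $i\in\Gamma_j$ implies $\Gamma_i\subseteq\Gamma_j$. We write $h_j=H(Z_j|Z_{K_j})$, $Z_J=(Z_j)_{j\in J}$ and $R_J=\sum_{j\in J}R_j$.

\begin{table}[!ht]
\caption{The Six Layers of a Frame}
\label{tab:layers}
\centering
\begin{tabular}{c l l l l}\hline
$j$ & $Z_j$ & $R_j$ in~\cite{CWO} & $K_j$ & $\Gamma_j$\\ \hline\hline
1 & $(A_0',S,T_0)$ & $R_{P1co}$ & $\emptyset$ & $\{1\}$\\
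2 & $(A_1',T_1)$ & $R_{P1pr}$ & $\{1\}$ & $\{1,2\}$\\
3 & $Q_0$ & $R_{P2co}$ & $\{1\}$ & $\{1,3\}$\\
4 & $Q_1$ & $R_{P2pr}$ & $\{1,2,3\}$ & $\{1,2,3,4\}$\\
5 & $U_0$ & $R_{Cco}$ & $\{1,2\}$ & $\{1,5\}$\\
6 & $U_1$ & $R_{Cpr}$ & $\{1,2,5\}$ & $\{1,5,6\}$\\ \hline
\end{tabular}
\end{table}

\begin{table}[!ht]
\caption{The Three Receivers}
\label{tab:receivers}
\centering
\begin{tabular}{c l l l}\hline
Node & Observation $O$ & Layers tested $L$ & Layers needed $N$\\ \hline\hline
$S_C$ & $V_C'$ & $\{1,2\}$ & $\{1,2\}$\\
$D_P$ & $(Y_P',Y_P)$ & $\{1,2,3,4,5\}$ & $\{1,2,3,4\}$\\
$D_C$ & $(Y_C',Y_C)$ & $\{1,3,5,6\}$ & $\{1,5,6\}$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:receivers} assigns a triple $(O,L,N)$ to each receiver. In each case $\Gamma_j\subseteq L$ for all $j\in L$. Call $J\subseteq L$ an \emph{error pattern} of the receiver if $J\cap N\ne\emptyset$ and $\Gamma_j\cap J=\emptyset$ for all $j\in L\setminus J$.

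\begin{theorem}\label{thm:main}
For the finite-alphabet HD-CCRC, let $p\in\mathcal P$ and $R_1,\dots,R_6\ge0$. Suppose that
\begin{equation}\label{eq:main}
R_J\le\Delta(J):=\sum_{j\in J}h_j-H(Z_J|Z_{L\setminus J},O)
\end{equation}
for every receiver and each of its error patterns $J$. Then $(R_P,R_C)=(R_1+R_2+R_3+R_4,\,R_5+R_6)$ is achievable.
\end{theorem}

\begin{IEEEproof}
We first derive the standard facts about races that we need (cf.~\cite{LiElGamal,LiAnantharam}). Give each element $x$ of a finite set an independent exponential variable $E(x)$ of mean one, called its \emph{clock}. For a distribution $P$ on the set, the \emph{winner} is the element of the support of $P$ that minimizes $E(x)/P(x)$. Ties have probability zero. If $P(x)>0$, then
\begin{align*}
\Pr[x\text{ wins},\,E(x)\in du]&=e^{-u}\prod_{x'\ne x}e^{-uP(x')/P(x)}\,du\\
&=e^{-u/P(x)}\,du.
\end{align*}
Given that $x$ wins and $E(x)=u$, any other clock $E(x')$ is an exponential variable conditioned to exceed $uP(x')/P(x)$. This conditioning cannot increase the probability of $E(x')\le\theta$. Hence, for $x'\ne x$ and $\theta>0$,
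\begin{subequations}
\begin{align}
\Pr[x\text{ wins}]&=P(x),\label{eq:race1}\\
\mathbb E[E(x)\mid x\text{ wins}]&=P(x),\label{eq:race2}\\
\Pr[E(x')\le\theta\mid x\text{ wins}]&\le1-e^{-\theta}\le\theta.\label{eq:race3}
\end{align}
\end{subequations}
The last bound also holds for an independent clock that takes no part in the race.

\textbf{Codebook generation:} Fix $\rho\in(0,1)$, $\epsilon>0$ and an integer $B\ge1$. Bold letters denote sequences of length $n$, and $p^n$ denotes a product law. Each of the frames $0,\dots,B+1$ has submessages $m_j\in\{1,\dots,\lfloor2^{n\rho R_j}\rfloor\}$, $1\le j\le6$. In frames $0$ and $B+1$ they all equal $1$.

For each frame, each layer $j$, and every possible value of the \emph{address} $(m_i,\bz_i)_{i\in\Gamma_j}$, draw an independent clock $E_j\big((m_i,\bz_i)_{i\in\Gamma_j}\big)$. All nodes know the clocks. Given the submessages of a frame, its codewords are selected in the order $j=1,\dots,6$ by
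\begin{equation}\label{eq:select}
\bZ_j=\arg\min_{\bz_j}\frac{E_j\big((m_i,\bz_i)_{i\in\Gamma_j}\big)}{p^n(\bz_j|\bz_{K_j})},
\end{equation}
with $\bz_i=\bZ_i$ held fixed for $i<j$.

For fixed submessages and a fixed $\bz$ with $p^n(\bz)>0$, the event $\{\bZ=\bz\}$ is the intersection of six events. The $j$th says that $\bz_j$ wins one specified race, and it involves only clocks of layer $j$. These events are independent, so~\eqref{eq:race1} and~\eqref{eq:chain} give
\begin{equation}\label{eq:iid}
\Pr[\bZ=\bz]=p^n(\bz).
\end{equation}
Moreover, given $\bZ=\bz$, the six families of clocks remain independent, each conditioned only on the winner of its own race.

\textbf{Encoding:} For each frame, $S_P$ computes layers $1,2,3,4$. The node $S_C$ computes layers $1,2,5,6$ from $m_5,m_6$ and its estimates of $m_1,m_2$. There are $B+1$ blocks of $n$ slots. The schedule of block $b\in\{1,\dots,B+1\}$ is the $S$-sequence of frame $b-1$.
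\begin{itemize}
\item If slot $i$ has state $l$, then $S_C$ listens. The node $S_P$ draws its input from $p(x_P|a_0,a_1,s=l)$, using the $i$th pair $(A_0',A_1')$ of frame $b$.
\item If slot $i$ has state $t$, each source draws its input from its factor in~\eqref{eq:dist}, using $a_0=a_1=\phi$ and the $i$th unprimed symbols of frame $b-1$.
\end{itemize}
These draws use fresh independent randomness, which will be fixed at the end.

\textbf{Decoding:} Each receiver decodes frames $b=1,\dots,B$ in this order. It obtains the schedule of block $b$ from its estimate of $m_1$ in frame $b-1$, by applying~\eqref{eq:select} with $j=1$. Frame $0$ is known in advance. Its primed output is its output in block $b$, with the slots of state $t$ replaced by $*$. For a destination, the unprimed output is its entire output in block $b+1$. This defines the sequence $\bO$ of Table~\ref{tab:receivers}. Since $S_C$ uses only block $b$, its estimates are ready for block $b+1$, as causality requires.

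Call a tuple of sequences \emph{typical} if every subtuple has $p^n$-probability between $2^{-n(H+\epsilon)}$ and $2^{-n(H-\epsilon)}$, where $H$ is the entropy of the corresponding single-letter variables. A candidate $(\hat m_j,\hat\bz_j)_{j\in L}$ \emph{passes} if $(\hat\bz_L,\bO)$ is typical and
\begin{equation}\label{eq:test}
E_j\big((\hat m_i,\hat\bz_i)_{i\in\Gamma_j}\big)\le\theta_j:=2^{-n(h_j-3\epsilon)},\quad j\in L.
\end{equation}
The receiver outputs $(\hat m_j)_{j\in N}$ from the first passing candidate in a fixed order, or all ones if none passes.

\textbf{Error analysis:} Fix all messages. Consider a system in which a genie corrects each estimate after it is made. With the same clocks, input randomness and channel noise, it coincides with the actual system until the first wrong estimate. It therefore suffices to show that each of its $3B$ decoding steps has vanishing error probability.

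Fix a receiver and a frame $b\in\{1,\dots,B\}$ in the genie-aided system. Other frames affect $\bO$ in only two ways. The schedule of frame $b-1$ decides which slots of block $b$ are replaced by $*$, and the pairs $(A_0',A_1')$ of frame $b+1$ drive the listening slots of block $b+1$. By~\eqref{eq:iid}, these two sequences are i.i.d., with laws $p(s)$ and $p(a_0,a_1|s=l)$. They are independent of each other and of the clocks of frame $b$. The first supplies exactly the random replacement in the definition of the primed outputs. By~\eqref{eq:hd}, the second gives the unprimed outputs their correct law in state $l$. Thus, given all clocks of frame $b$, the observation has law $p^n(\bo|\bZ)$.

Consequently $(\bZ,\bO)$ is i.i.d., and is atypical with some probability $\delta_n\to0$ by the law of large numbers. Condition on a typical value $(\bz,\bo)$. Given $\bZ$, the observation is independent of the clocks of the frame, so their conditional law is the one described after~\eqref{eq:iid}.

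\emph{The true candidate.} By~\eqref{eq:race2} and typicality, its clock in layer $j$ has mean $p^n(\bz_j|\bz_{K_j})\le2^{-n(h_j-2\epsilon)}$. By Markov's inequality, it fails~\eqref{eq:test} with probability at most $6\cdot2^{-n\epsilon}$.

\emph{The wrong candidates.} Take a candidate with $\hat m_k\ne m_k$ for some $k\in N$. Let $J$ be the set of layers in $L$ at which its address differs from the true address. Then $k\in J$. If $j\in L\setminus J$ and $i\in\Gamma_j$, then $\Gamma_i\subseteq\Gamma_j$ gives $i\notin J$. So $J$ is an error pattern. Also $R_J>0$, since $m_k$ has more than one possible value.

Outside $J$, the candidate agrees with the truth. If $(\hat\bz_L,\bo)$ is typical, then
\[
p^n(\hat\bz_J|\bz_{L\setminus J},\bo)\ge2^{-n(H(Z_J|Z_{L\setminus J},O)+2\epsilon)}.
\]
Hence at most $2^{n(\rho R_J+H(Z_J|Z_{L\setminus J},O)+2\epsilon)}$ candidates with pattern $J$ are typical with $\bo$. In each layer $j\in J$, such a candidate uses a clock other than the true one. By~\eqref{eq:race3} and independence across layers, it passes with probability at most $\prod_{j\in J}\theta_j$. The product of these two bounds is at most $2^{n(\rho R_J-\Delta(J)+20\epsilon)}$.

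By~\eqref{eq:main}, the error probability of the step is therefore at most
\begin{equation}\label{eq:error}
\delta_n+6\cdot2^{-n\epsilon}+\sum_{J:\,R_J>0}2^{-n((1-\rho)R_J-20\epsilon)}.
\end{equation}
This tends to zero if $20\epsilon<(1-\rho)R_j$ for every positive $R_j$.

The bound does not depend on the messages. Averaging over them, we may fix the clocks and the input randomness to obtain deterministic codes with vanishing average error probability. Their rates tend to $\frac{\rho B}{B+1}(R_P,R_C)$. Letting $\rho\to1$ and $B\to\infty$ completes the proof.
\end{IEEEproof}

\begin{remark}
Rule~\eqref{eq:select} performs both superposition and GP coding. In layers $5$ and $6$, the distribution depends on layer $2$ but the address does not. Thus $D_C$ can test these layers without knowing layer $2$.
\end{remark}

\begin{remark}
Patterns with $R_J=0$ do not occur in~\eqref{eq:error}. The proof therefore covers vanishing right-hand sides in~\eqref{eq:main}, constant auxiliary variables and $\alpha\in\{0,1\}$.
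\end{remark}

\section{Inclusion of the Achievable Region of~\cite{CWO}}
\label{sec:inclusion}

We now state the theorem of~\cite{CWO} and deduce it from Theorem~\ref{thm:main}. The inequalities keep their original order and letters. We write $R_{245}$ for $R_2+R_4+R_5$, and so on, and put
\[
\beta=I_t(U_0,U_1;T_1|T_0),\qquad\gamma=I_t(U_1;T_1,U_0|T_0).
\]

\begin{theorem}[{\cite[Theorem III.1]{CWO}}]\label{thm:cwo}
For the finite-alphabet HD-CCRC, let $p\in\mathcal P$, let $R_s,R_e,R_2,\dots,R_6\ge0$, and put $R_1=R_s+R_e$. The pair $(R_{1234},R_{56})$ is achievable if
\begin{subequations}\label{eq:cwo}
\begin{align}
R_2&\le I_l(A_1;V_C|A_0)\\
R_{12}&\le I_l(A_1;V_C)\\
R_4&\le I_t(Q_1;Y_P,U_0|Q_0,T_1,T_0)\\
R_{34}&\le I_t(Q_1;Y_P,U_0|T_1,T_0)\\
R_{45}&\le I_t(Q_1,U_0;Y_P|Q_0,T_1,T_0)\\
R_{345}&\le I_t(Q_1,U_0;Y_P|T_1,T_0)\\
R_{24}&\le I_l(A_1;Y_P|A_0)\nonumber\\*
&\quad+I_t(T_1,Q_1;Y_P,U_0|Q_0,T_0)\\
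R_{234}&\le I_l(A_1;Y_P|A_0)\nonumber\\*
&\quad+I_t(T_1,Q_1;Y_P,U_0|T_0)\\
R_{245}&\le I_l(A_1;Y_P|A_0)\nonumber\\*
&\quad+I_t(T_1,Q_1,U_0;Y_P|Q_0,T_0)\\
R_{2345}&\le I_l(A_1;Y_P|A_0)\nonumber\\*
&\quad+I_t(T_1,Q_1,U_0;Y_P|T_0)\\
R_e+R_{2345}&\le I_l(A_1;Y_P)\nonumber\\*
&\quad+I_t(T_0,T_1,Q_1,U_0;Y_P)\\
R_{12345}&\le I(S;Y_P)+I_l(A_1;Y_P)\nonumber\\*
&\quad+I_t(T_0,T_1,Q_1,U_0;Y_P)\\
R_6&\le I_t(U_1;Y_C,U_0|Q_0,T_0)-\gamma\\
R_{56}&\le I_t(U_0,U_1;Y_C|Q_0,T_0)-\beta\\
R_{36}&\le I_t(Q_0,U_1;Y_C,U_0|T_0)-\gamma\\
R_{356}&\le I_t(Q_0,U_0,U_1;Y_C|T_0)-\beta\\
R_e+R_{356}&\le I_l(A_0;Y_C)\nonumber\\*
&\quad+I_t(T_0,Q_0,U_0,U_1;Y_C)-\beta\\
R_{1356}&\le I(S;Y_C)+I_l(A_0;Y_C)\nonumber\\*
&\quad+I_t(T_0,Q_0,U_0,U_1;Y_C)-\beta.
\end{align}
\end{subequations}
\end{theorem}

\begin{IEEEproof}
An error pattern that contains $1$ equals $L$. By Table~\ref{tab:layers}, the remaining patterns are $\{2\}$ at $S_C$, the subsets of $\{2,3,4,5\}$ containing $4$ at $D_P$, and the subsets of $\{3,5,6\}$ containing $6$ at $D_C$. Hence the sums $R_J$ in~\eqref{eq:main} are exactly the left-hand sides of~\eqref{eq:cwo}, apart from lines (k) and (q). It remains to compare the right-hand sides.

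Let $G=L\setminus(J\cup\{5\})$. Put $c_J=0$ at $S_C$ and $D_P$. At $D_C$, put $c_J=\beta$ if $5\in J$, and $c_J=\gamma$ otherwise. We claim that
\begin{equation}\label{eq:sumh}
\sum_{j\in J}h_j=H(Z_J|Z_G)-c_J.
\end{equation}
By~\eqref{eq:chain}, $H(Z_F)=\sum_{j\in F}h_j$ whenever $K_j\subseteq F$ for all $j\in F$. At $S_C$ and $D_P$, both $G$ and $G\cup J$ have this property, which proves~\eqref{eq:sumh}. At $D_C$, both $G$ and $\{1,3\}$ have it, and $Z_3$ is independent of $(Z_5,Z_6)$ given $Z_1$. Therefore
\[
H(Z_J|Z_G)=\sum_{j\in J\cap\{1,3\}}h_j+H(Z_{J\cap\{5,6\}}|Z_1),
\]
and~\eqref{eq:sumh} follows from
\begin{align*}
H(Z_5,Z_6|Z_1)-h_5-h_6&=I(Z_5,Z_6;Z_2|Z_1)=\beta,\\
H(Z_6|Z_1)-h_6&=I(Z_6;Z_2,Z_5|Z_1)=\gamma.
\end{align*}
Substituting~\eqref{eq:sumh} in~\eqref{eq:main} gives
\begin{equation}\label{eq:delta}
\Delta(J)=I(Z_J;O,Z_{L\setminus J}|Z_G)-c_J.
\end{equation}

The primed and unprimed variables are independent, so this mutual information is the sum of a primed part and an unprimed part. The primed part is an $I_l$ term, as in~\eqref{eq:primed}. The unprimed part is zero at $S_C$. At a destination with $1\notin J$, it is conditioned on $S$ and vanishes on $S=l$ by~\eqref{eq:hd}, so it is an $I_t$ term. If $1\in J$, the chain rule first splits off $I(S;Y_P)$ or $I(S;Y_C)$. For example, at $D_P$,
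\begin{align*}
\Delta(\{2,3,4\})&=I(A_1',T_1,Q_0,Q_1;Y_P',Y_P,U_0|A_0',S,T_0)\\
&=I_l(A_1;Y_P|A_0)\\
&\quad+I_t(T_1,Q_0,Q_1;Y_P,U_0|T_0).
\end{align*}

In this way,~\eqref{eq:delta} equals the right-hand side of~\eqref{eq:cwo} in lines (a), (c), (e), (g), (i), (m)--(p) and (r). In the six other lines that we need, it differs only by extra variables in the first arguments of mutual informations:
\begin{itemize}
\item in (b), $A_0$ joins $A_1$;
\item in (d), (f), (h) and (j), $Q_0$ joins $Q_1$;
\item in (l), both additions occur.
\end{itemize}
Adding a variable cannot decrease mutual information. Thus~\eqref{eq:cwo} implies~\eqref{eq:main}, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{remark}
Lines (k) and (q) were not used. They arise in~\cite{CWO} because $S$ and $T_0$ are encoded in separate layers. Placing them in one layer removes both inequalities, together with the split $R_1=R_s+R_e$.
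\end{remark}

\end{document}
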